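# A Short Proof of Asymptotic Optimality for Allocation Matching in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Lattimore and Szepesvári identified the optimal constant in the logarithmic regret of linear contextual bandits with finitely many contexts. Their main theorem states that optimal allocation matching attains this constant. We show that the algorithm needs two corrections, and that the theorem is false if either one is omitted. For the corrected algorithm we give a short proof with the same constant, on every instance covered by the original statement. The proof summarises the noise by one random variable and applies one counting argument to each kind of round. Its only input from bandit theory is the standard self-normalised inequality.

## 1 INTRODUCTION

In a stochastic contextual linear bandit all contexts share one unknown parameter, so an action taken in one context can supply information that is needed in another. Hao, Lattimore and Szepesvári [4] described the cheapest way to gather this information by an optimisation problem. They proposed optimal allocation matching (OAM), which tracks an estimate of the solution, and their main theorem asserts that OAM is asymptotically optimal. The purpose of this paper is to give a simple proof of that theorem.

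The statement has to be repaired first, because **it is false for the algorithm as printed**. The original analysis relies on two properties that this algorithm lacks. It uses that the exploitation test passes once all arms have reached their sampling targets [4, Appendix B.2]. It also treats failure of the test as independent of the current context [4, Appendix B.5]. We restore these properties by enlarging the targets and by testing the arms of all contexts. Two counterexamples show that neither change can be dropped. The estimator, confidence levels, forced exploration schedule and LinUCB fallback are unchanged.

Our proof rests on the fact that an arm can be played at most $B+1$ times while its count is at most $B$. Each branch of the algorithm supplies such a threshold, apart from a few exceptional rounds. In particular, a tracking round certifies the accuracy of its own estimate, since it occurs only when forced exploration is not needed. This replaces the five nested regret lemmas of [4], their auxiliary random times, and the elliptical potential argument. The two specialised results that [4] imports from Lattimore and Szepesvári [7], on concentration and on truncated allocations, are replaced by short direct proofs.

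The closest work is [4] itself. From it we take the division into four kinds of round, the inequality for greedy rounds, the use of a random confidence level, and the comparison of wasted and unwasted rounds through the smallest context probability. Tracking with forced exploration, inflated targets and the count of well-estimated tracking rounds appear in Combes et al. [2]. Our concentration lemma is a version of [7, Theorem 8]. Its proof uses a geometric grid of Gaussian priors, a known device [5, 10].

Asymptotic optimality has also been established for other algorithms. Tirinzoni et al. [9] analyse a primal-dual method for bounded parameter sets, whose test involves all contexts, as ours does. Ok et al. [8] treat structured Markov decision processes, and Kirschner et al. [6] treat information-directed sampling without contexts. Dong and Ma [3] extend the three-phase method of [7] to general decision problems, using a slowly growing truncation similar to ours. These papers obtain finite-time bounds or greater generality, which we do not attempt.

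Section 2 fixes the model and Section 3 recalls the lower bound. Section 4 contains the algorithm, the theorem and its proof, with two lemmas proved in Appendix A. Section 5 gives the counterexamples. Their verification in Appendix B plays no part in the proof of the theorem.

**Notation.** We write $L=\log n$ and $\|x\|_A^2=x^\top Ax$, and $\wedge$ is the coordinatewise minimum. Asymptotic notation refers to $n\to\infty$, with constants that may depend on the instance.

## 2 PROBLEM SETTING

There are $M$ contexts. Context $m$ has a known set $\mathcal A^m$ of $K\ge2$ vectors in the unit ball, which spans $\mathbb R^d$. We write $\mathcal A$ for the disjoint union of these sets, so each arm belongs to one context.

In round $t\le n$ a context $c_t$ is drawn, independently of the past, from an unknown distribution $p$ with $p_{\min}=\min_m p(m)>0$. The learner sees $c_t$, chooses $X_t\in\mathcal A^{c_t}$ and receives
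$$Y_t=\langle X_t,\theta\rangle+\eta_t ,$$
where $\theta\in\mathbb R^d$ is unknown and the $\eta_t$ are independent standard Gaussians.

Let $\mu_x=\langle x,\theta\rangle$. As in [4], each context has a unique optimal arm $x_m^*$. The gap of $x\in\mathcal A^m$ is $\Delta_x=\mu_{x_m^*}-\mu_x$, and $\Delta_{\min}$ is the smallest positive gap. The vector of gaps under a parameter $\theta'$ is $\Delta(\theta')$. The regret is $R(n)=\mathbb E\sum_{t\le n}\Delta_{X_t}$.

## 3 ASYMPTOTIC LOWER BOUND

An *allocation* is a vector $w\in[0,\infty]^{\mathcal A}$ whose support spans $\mathbb R^d$. For finite weights let $H_w=\sum_x w_xxx^\top$. In general, set
$$\|x\|_{H_w^{-1}}=\lim_{B\to\infty}\|x\|_{H_{w\wedge B}^{-1}} .$$

**Definition 1.** For a gap vector $\tilde\Delta$, let $w(\tilde\Delta)$ be an allocation that minimises $\sum_x w_x\tilde\Delta_x$ subject to
$$\|x\|^2_{H_w^{-1}}\le\tilde\Delta_x^2\qquad\text{for all }x\in\mathcal A .$$
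Following [4], $\infty\cdot0=0$ and arms with zero gap receive infinite weight. Put
$$w^*=w(\Delta),\qquad \mathcal C=2\sum_x w_x^*\Delta_x .$$

The constant $\mathcal C$ is finite, since $w_x=1/\Delta_x^2$ is feasible. It is the quantity $\mathcal C(\theta,\mathcal A^1,\dots,\mathcal A^M)$ of [4], where it is shown that every consistent policy has $\liminf R(n)/\log n\ge\mathcal C$. We will not use this lower bound.

## 4 OPTIMAL ALLOCATION MATCHING

### 4.1 Algorithm

Let $G_t=\sum_{i\le t}X_iX_i^\top$ and $\hat\theta_t=G_t^{-1}\sum_{i\le t}X_iY_i$. When discussing round $t$ we omit the time index. Thus $N_x$ is the number of earlier plays of $x$, and
$$\hat\theta=\hat\theta_{t-1},\qquad \hat\mu_x=\langle x,\hat\theta\rangle,\qquad \hat\Delta=\Delta(\hat\theta),\qquad \sigma_x=\|x\|_{G_{t-1}^{-1}} .$$
Let $\hat\Delta_{\min}$ be the smallest positive estimated gap, and put $\bar\Delta_x=\max(\hat\Delta_x,\hat\Delta_{\min})$.

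Almost surely, two arms of one context never have the same estimated mean. Indeed, for each of the finitely many possible action sequences, their difference is a nonconstant affine function of the Gaussian noise.

The tuning is that of [4]. With an absolute constant $c\ge3$, let
$$f_{n,\delta}=2(1+1/L)\log(1/\delta)+cd\log(dL),\qquad f_n=f_{n,1/n},\qquad \beta_s=f_{n,1/s^2},$$
and let $\varepsilon_t=1/\log\log t$, with $\varepsilon_2=\varepsilon_3$. The allocation called $T$ in [4] is $f_nw$.

Fix any sequence $\kappa=\kappa_n\to\infty$ with $\kappa_n=o(\log\log\log n)$. The *targets* $\tau_x$ are defined by
$$v=w(\hat\Delta)\wedge\frac{\kappa}{\hat\Delta_{\min}^2},\qquad \lambda=\max\Big\{1,\ \max_{x\in\mathcal A}\frac{\|x\|^2_{H_v^{-1}}}{\bar\Delta_x^2}\Big\},\qquad \tau_x=\lambda f_nv_x . \tag{1}$$

**Initialisation.** The first $d$ rounds are used to play linearly independent arms.

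**Exploitation.** Each later round begins with the test
$$f_n\sigma_x^2\le\bar\Delta_x^2\qquad\text{for all }x\in\mathcal A. \tag{2}$$
If it passes, the algorithm plays the arm of $\mathcal A^{c_t}$ that maximises $\hat\mu_x$.

**Exploration.** If the test fails, let $s$ be the number of exploration rounds so far, including this one. The first applicable rule selects an arm of $\mathcal A^{c_t}$.

1. *Wasted round.* If $N_x\ge\tau_x$ for all $x\in\mathcal A^{c_t}$, maximise the index $\hat\mu_x+\sqrt{\beta_s}\,\sigma_x$.
2. *Forced round.* If $\min_{x\in\mathcal A^{c_t}}N_x\le\varepsilon_ts$, minimise $N_x$.
3. *Tracking round.* Otherwise minimise $N_x/\tau_x$, read as $\infty$ when $\tau_x=0$.

**Remark 1.** The printed algorithm [4, Section 4.1] is obtained by setting $\kappa=\lambda=1$ in (1) and restricting (2) to $x\in\mathcal A^{c_t}$. We call these the *original targets* and the *local test*.

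### 4.2 Asymptotic Upper Bound

**Theorem 1.** *Suppose that $w(\Delta(\theta'))\to w^*$ in $[0,\infty]^{\mathcal A}$ as $\theta'\to\theta$. Then the algorithm of Section 4.1 satisfies*
$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le\mathcal C .$$

The statement in [4] assumes that the optimal allocation is both unique and continuous at $\Delta$. Only continuity is used here.

### 4.3 Proof

Let $Z$ be the least number such that $|\hat\mu_x-\mu_x|\le\sqrt Z\sigma_x$ for all arms and all rounds after initialisation. Since $G_{t-1}\succeq N_xxx^\top$, we have $\sigma_x^2\le1/N_x$, so
$$|\hat\mu_x-\mu_x|\le\sqrt Z\,\sigma_x\le\sqrt{Z/N_x}. \tag{3}$$

**Lemma 1.** *For any policy with this initialisation, $\mathbb P(Z>f_{n,\delta})=O(\delta)$ uniformly in $\delta\in(0,1]$, and $\mathbb EZ=O(\log L)$.*

**Lemma 2.** *(a) If $N_x\ge\tau_x$ for all $x\in\mathcal A$, then the test (2) passes.*

*(b) Under the hypothesis of Theorem 1, for every $\gamma>0$ there is a neighbourhood $U$ of $\theta$ such that, for large $n$ and $\hat\theta\in U$,*
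$$\tau_x\le f_n\min\{w_x^*+\gamma,\ 2\kappa/\Delta_{\min}^2\}\qquad\text{for all }x\in\mathcal A.$$

We repeatedly use the following observation. It holds on every sample path, so $B$ may be random.

> **Counting principle.** There are at most $B+1$ rounds in which a given arm $x$ is played with $N_x\le B$.

Fix $\gamma>0$ and the corresponding $U$, and allow constants to depend on $\gamma$. Initialisation costs $O(1)$. Below, $x$ is the arm played and $x^*$ is the optimal arm of the current context.

**Regret while exploiting.** Suppose that $Z\le f_n$ and that $x\ne x^*$. Then $\hat\Delta_{x^*}>0$, so the test gives $\sqrt{f_n}\,\sigma_{x^*}\le\hat\Delta_{x^*}$. By (3),
$$\mu_{x^*}\le\hat\mu_{x^*}+\hat\Delta_{x^*}=\hat\mu_x\le\mu_x+\sqrt{Z/N_x},\qquad\text{so}\quad N_x\le Z/\Delta_x^2. \tag{4}$$
By the counting principle and Lemma 1, the regret of exploitation rounds is
$$O\big(1+\mathbb EZ+n\,\mathbb P(Z>f_n)\big)=O(\log L).$$

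**Regret while exploring.** Let $S$ be the total number of exploration rounds, of which $Q$ are tracking rounds and $F$ are forced.

*Tracking rounds.* In such a round every arm of $\mathcal A^{c_t}$ has been played more than $\varepsilon_ns$ times. These arms span $\mathbb R^d$, so (3) gives
$$\|\hat\theta-\theta\|_2^2=O\big(Z/(\varepsilon_ns)\big).$$
Each value of $s$ occurs at most once. Hence only $O(Z/\varepsilon_n)$ tracking rounds have $\hat\theta\notin U$, which is $O(\log^2L)$ in expectation.

The arm played in a tracking round has $N_x<\tau_x$. When $\hat\theta\in U$, Lemma 2(b) and the counting principle therefore apply. It follows that $\mathbb EQ=O(\kappa L)$, and that the regret of all tracking rounds is at most
$$f_n\sum_{x:\Delta_x>0}(w_x^*+\gamma)\Delta_x+o(L). \tag{5}$$

*Forced rounds.* Put $\bar\varepsilon=\varepsilon_{\lceil\sqrt L\rceil}$. The choice of $\kappa$ ensures that $\kappa\bar\varepsilon\to0$. A forced round with $t\ge\sqrt L$ has $N_x\le\bar\varepsilon S$, so by the counting principle
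$$F\le\sqrt L+|\mathcal A|(\bar\varepsilon S+1). \tag{6}$$

The targets and the outcome of the test are determined before $c_t$ is drawn. If the test fails, some arm is below its target by Lemma 2(a). With conditional probability at least $p_{\min}$ the context of that arm is drawn, and the round is then forced or tracking. Summing over rounds and using (6),
$$p_{\min}\mathbb ES\le\mathbb EQ+\mathbb EF\le O(\kappa L)+|\mathcal A|\,\bar\varepsilon\,\mathbb ES .$$
Since $\bar\varepsilon\to0$, this gives $\mathbb ES=O(\kappa L)$. Substituting into (6) yields $\mathbb EF=o(L)$.

*Wasted rounds.* By Lemma 1, the expected number of exploration rounds with $Z>\beta_s$ is at most $\sum_sO(s^{-2})=O(1)$. In any other wasted round with $x\ne x^*$,
$$\mu_{x^*}\le\hat\mu_{x^*}+\sqrt{\beta_s}\,\sigma_{x^*}\le\hat\mu_x+\sqrt{\beta_s}\,\sigma_x\le\mu_x+2\sqrt{\beta_s/N_x},\qquad\text{so}\quad N_x\le4\beta_s/\Delta_x^2. \tag{7}$$
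As $\beta_s\le\beta_{S+1}$, the counting principle and Jensen's inequality bound the regret of wasted rounds by
$$O(1+\mathbb E\beta_{S+1})=O\big(\log(1+\mathbb ES)+\log L\big)=O(\log L).$$

Every contribution other than (5) is $o(L)$. Since $f_n\sim2L$,
$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le\mathcal C+2\gamma\sum_x\Delta_x .$$
Letting $\gamma\to0$ completes the proof. ∎

**Remark 2.** The constant $c$ is left unspecified in [4], where it is chosen so that $\mathbb P(Z>f_{n,\delta})\le\delta$. We use $c\ge3$ only to prove Lemma 1, so the theorem also covers any such choice.

**Remark 3.** A vector may occur in several contexts, and one may prefer to pool its counts. In that case keep only the largest weight among its copies when forming $H_v$. Under the uniqueness assumption of [4] the proof is unchanged. Indeed, $w^*$ cannot give finite positive weight to two copies, since that weight could all be moved to the cheaper one.

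## 5 COUNTEREXAMPLES

In both examples the optimal allocation is unique and continuous, so each refutes the theorem for the printed algorithm. The proofs are in Appendix B.

### 5.1 Fixed Action Set

Let $M=1$, so that the two tests coincide. Take $\theta=(1,0,0)$ and the five arms
$$x^*=(1,0,0),\qquad z=(0,1,0),\qquad z'=(-3,0,1),\qquad y_\pm=(0,\,0.9,\,\pm0.2).$$
Dividing the arms by 4 and multiplying $\theta$ by 4 puts the arms in the unit ball without affecting the algorithm.

**Proposition 1.** *On this instance $\mathcal C=3.38$. With the original targets, $\liminf R(n)/\log n>\mathcal C$.*

Here the optimal allocation asks for $1.17f_n$ plays of $z$, while the original targets stop at about $f_n/\Delta_{\min}^2=f_n$.

### 5.2 Changing Action Set

The second example spreads the three-armed instance of [7] over two contexts. Let $d=2$, $k\ge4$, $\theta=e_1$, and
$$\mathcal A^1=\{e_1,e_2\},\qquad \mathcal A^2=\{e_1,y\},\qquad y=(1-k^{-3},\,k^{-2}),\qquad p(1)=k^{-7}.$$

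**Proposition 2.** *On this instance $\mathcal C=2k^2$. With the local test and any choice of targets, $\liminf R(n)/\log n\ge k^3$.*

The cheap way to learn that $y$ is suboptimal is to play $e_2$ in context 1. The local test stops exploration there as soon as context 1 itself is resolved. The resulting regret exceeds the optimum by a factor of at least $k/2$, which can be arbitrarily large.

## 6 DISCUSSION

With targets that pass the test, and a test that does not depend on the current context, the asymptotic optimality of allocation matching reduces to counting. The lower-order terms in our argument depend on $|\mathcal A|$, on $1/p_{\min}$ and on the modulus of continuity of the allocation. They vanish slowly relative to $\log n$, and we make no claim about finite-time performance. It would be interesting to know how the two corrections affect the experiments reported in [4].

---

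# Supplement

Appendix A proves the two lemmas used for Theorem 1. Appendix B verifies the counterexamples.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1: Concentration

Let $W_t=\sum_{i\le t}X_i\eta_i$. Then $\hat\theta_t-\theta=G_t^{-1}W_t$, so Cauchy–Schwarz gives $Z\le\max_{d\le t\le n}\|W_t\|^2_{G_t^{-1}}$.

We use the self-normalised inequality [1, Theorem 1]. For a fixed positive definite $V$, with probability at least $1-\delta'$,
$$\|W_t\|^2_{(G_t+V)^{-1}}\le2\log\frac1{\delta'}+\log\frac{\det(G_t+V)}{\det V}\qquad\text{for all }t. \tag{8}$$

Let $\mathcal V$ be the set of matrices $\sum_{x\in I}2^{j_x}xx^\top$, where $I\subset\mathcal A$ is a basis of $\mathbb R^d$ and the $j_x$ are integers in $[0,\log_2n]$. Then $|\mathcal V|=O(L^d)$. Apply (8) to $V/L$ for each $V\in\mathcal V$, with $\delta'=\delta/L^d$. The total failure probability is $O(\delta)$.

Fix $t\in[d,n]$ and let $N_x$ denote the counts after round $t$. By the Cauchy–Binet formula,
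$$\det G_t=\sum_{I\subset\mathcal A,\ |I|=d}\det\Big(\sum_{x\in I}N_xxx^\top\Big).$$
Take the largest term and round its counts down to powers of two. This produces $V\in\mathcal V$ with $V\preceq G_t$ and $\det G_t\le(2|\mathcal A|)^d\det V$. Since $G_t+V/L\preceq(1+1/L)G_t$, outside the failure event we have
$$\|W_t\|^2_{G_t^{-1}}\le\Big(1+\frac1L\Big)\Big(2\log\frac{L^d}\delta+d\log\big(2|\mathcal A|(L+1)\big)\Big)\le f_{n,\delta}+b .$$
The last step uses $c\ge3$, and $b$ is a constant independent of $n$ and $\delta$.

Replacing $\delta$ by $e^{b/2}\delta$ removes $b$ and proves the tail bound, which is trivial if $e^{b/2}\delta>1$. In particular $\mathbb P(Z>f_{n,1}+4u)=O(e^{-u})$ for $u\ge0$. Integrating gives $\mathbb EZ\le f_{n,1}+O(1)=O(\log L)$. ∎

### A.2 Proof of Lemma 2: Targets

(a) The hypothesis gives $G_{t-1}\succeq\lambda f_nH_v$. Hence $f_n\sigma_x^2\le\|x\|^2_{H_v^{-1}}/\lambda\le\bar\Delta_x^2$.

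(b) Consider any sequence along which $\hat\theta\to\theta$ and $\kappa\to\infty$. The optimal arms are unique, so $\hat\Delta_{\min}\to\Delta_{\min}$. By continuity, $v\to w^*$. For each fixed $B>0$,
$$\|x\|_{H_v^{-1}}\le\|x\|_{H_{v\wedge B}^{-1}}\longrightarrow\|x\|_{H_{w^*\wedge B}^{-1}} .$$
Letting $B\to\infty$ and using the feasibility of $w^*$ gives $\limsup\|x\|_{H_v^{-1}}\le\Delta_x$. Since $\bar\Delta_x\to\max(\Delta_x,\Delta_{\min})$, we obtain $\lambda\to1$.

Therefore $\tau_x/f_n\to w_x^*$, and eventually $\tau_x/f_n\le\lambda\kappa/\hat\Delta_{\min}^2\le2\kappa/\Delta_{\min}^2$. As the sequence was arbitrary, (b) follows. ∎

## B Proofs for the Counterexamples

### B.1 Preliminaries

Let $\mathcal E$ be the event that $Z\le f_{n,1/L}$ and that every context occurs at least $p_{\min}n/4$ times in each half of the horizon. By Lemma 1 and the law of large numbers, $\mathbb P(\mathcal E)\to1$. On $\mathcal E$ we have $Z=O(\log L)$, and $Z\le\beta_s$ whenever $s\ge\sqrt L$. The implications (4) and (7) hold for either test and any targets.

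**Lemma 3.** *Fix $B,\gamma>0$ and run the algorithm with either test and any targets. For large $n$, if $\mathcal E$ holds and there are at most $Bf_n$ suboptimal plays, then*
$$\sqrt{f_n}\,\|x\|_{G_n^{-1}}\le(1+\gamma)\Delta_x\qquad\text{for every suboptimal }x .$$

*Proof.* Suppose the conclusion fails for $x\in\mathcal A^m$. Widths only decrease, so $\sqrt{f_n}\,\sigma_x>(1+\gamma)\Delta_x$ throughout. The arm $x^*=x_m^*$ is played in $\Omega(n)$ rounds of the second half. In each of them $N_{x^*}=\Omega(n)$, so $\sigma_{x^*}=o(\sigma_x)$ and
$$\hat\mu_{x^*}-\hat\mu_x\le\Delta_x+2\sqrt Z\,\sigma_x<\sqrt{f_n}\,(\sigma_x-\sigma_{x^*}). \tag{9}$$
If $x^*$ is greedy, then (9) shows that the test fails at $x$. So all these rounds are exploration rounds, and the last has $s=\Omega(n)$ and $\beta_s\ge f_n$.

That round is not wasted, because by (9) the index of $x$ exceeds that of $x^*$. It is neither forced nor tracking, because $N_x<\min(N_{x^*},\varepsilon_ts)$. This is a contradiction. ∎

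We check below that $w^*$ is unique in each example. Continuity then follows by a common argument. Near $\theta$ the optimal arms equal $e_1$ and have infinite weight. The remaining constraints read
$$\sum_{x'\text{ suboptimal}}w_{x'}\bar x'\bar x'^{\top}\succeq\bar x\bar x^\top/\tilde\Delta_x^2\qquad\text{for suboptimal }x,$$
where a bar deletes the first coordinate. These constraints are closed in $(w,\tilde\Delta)$, and $(1+o(1))w^*$ satisfies them as $\tilde\Delta\to\Delta$. So the minimising weights on suboptimal arms stay bounded. Every cluster point is optimal for $\Delta$ and hence equals $w^*$.

### B.2 Proof of Proposition 1

**Step One: the optimal allocation.** The gaps of $z$, $z'$ and $y_\pm$ are 1, 4 and 1. For an allocation $w$, put
$$q=w_{y_+}+w_{y_-},\qquad h=w_z+0.81q,\qquad h'=w_{z'}+0.04q .$$
Its cost $\sum_xw_x\Delta_x$ equals $h+4h'+0.03q$. The numbers $h,h'$ are the last two diagonal entries of $H_w$. Using $(H^{-1})_{ii}\ge1/H_{ii}$,
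$$\tfrac12\big(\|y_+\|^2_{H_w^{-1}}+\|y_-\|^2_{H_w^{-1}}\big)\ge\frac{0.81}h+\frac{0.04}{h'}=:g(w). \tag{10}$$

Feasibility implies $g(w)\le1$. By Cauchy–Schwarz, $g(w)\le1$ forces the cost to be at least $(0.9+0.4)^2=1.69$. Equality requires $q=0$, $w_z=1.17$ and $w_{z'}=0.13$. These weights, with $w_{x^*}=\infty$, are feasible. They are therefore the unique optimum, and $\mathcal C=3.38$.

By compactness there is a $\gamma\in(0,0.3)$ such that
$$w_z\le1.15\ \text{ and }\ g(w)\le(1+\gamma)^2\quad\Longrightarrow\quad\sum_xw_x\Delta_x\ge1.69+\gamma. \tag{11}$$

**Step Two: the arm $z$ is undersampled.** We claim that on $\mathcal E$, for large $n$, the arm $z$ is never played with $N_z\ge1.1f_n$. Suppose it is. By (4), exploitation plays $z$ only while $N_z\le Z$. So this is an exploration round with $s\ge f_n$, and $Z\le\beta_s$.

If the round is forced or tracking, every arm has at least $\varepsilon_nf_n$ plays, and (3) gives $\hat\theta=\theta+o(1)$. All the original targets are then at most $(1+o(1))f_n<N_z$. This is impossible, since the count of the arm played in such a round is smaller than some target.

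If the round is wasted, (7) gives $\beta_s\ge f_n/4$, while $\beta_s\le\beta_n\le2f_n$. Comparing the index of any arm $x$ with that of $z$,
$$\mu_x+(\sqrt{\beta_s}-\sqrt Z)\,\sigma_x\le2\sqrt{\beta_s/N_z}=O(1).$$
Hence $\sigma_x=O(f_n^{-1/2})$ for all $x$, and again $\hat\theta=\theta+o(1)$.

Put $r=\sqrt{\beta_s/f_n}$. The index of $z$ is at most $r/\sqrt{1.1}+o(1)$. The index of $x^*$ is at least $1-o(1)$, so $r\ge1$. The test fails at some arm $x$, whose index is therefore at least
$$1-\Delta_x+r\max(\Delta_x,1)-o(1)\ge r-o(1).$$
This exceeds the index of $z$, which proves the claim.

**Step Three: the regret.** Work on $\mathcal E$. If there are more than $2f_n$ suboptimal plays, their gaps sum to at least $2f_n$. Otherwise let $w$ be the vector of final counts divided by $f_n$. By Step Two, Lemma 3 and (10), it satisfies the hypotheses of (11). In both cases $\sum_t\Delta_{X_t}\ge(1.69+\gamma)f_n$. Hence $\liminf R(n)/\log n\ge\mathcal C+2\gamma$. ∎

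### B.3 Proof of Proposition 2

The positive gaps are $\Delta_{e_2}=1$ and $\Delta_y=k^{-3}$. The optimisation problem reduces to minimising $w_{e_2}+k^{-3}w_y$ subject to $w_{e_2}+k^{-4}w_y\ge k^2$. Its unique solution is $w_{e_2}=k^2$ and $w_y=0$, so $\mathcal C=2k^2$.

Let $t_0=\lceil3k^6f_n\rceil$. With probability tending to one, $\mathcal E$ holds and context 1 occurs at most $f_n$ times in the first $t_0$ rounds. Work on this event, and suppose there are at most $k^6f_n/2$ suboptimal plays in total.

By round $t_0$ the vector $e_1$ has then been played at least $2k^6f_n$ times. In any later round with context 1 and $N_{e_2}\ge2f_n$,
$$f_n\sigma_{e_1}^2\le\Delta_{\min}^2/2,\qquad f_n\sigma_{e_2}^2\le\Delta_{e_2}^2/2 .$$
By (3), $\hat\theta=\theta+o(1)$. So the local test passes and $e_1$ is played. It follows that $e_2$ is played at most $2f_n+1$ times in all, and
$$(G_n)_{22}\le2f_n+1+\tfrac12k^2f_n\le\tfrac23k^2f_n .$$
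By Cauchy–Schwarz,
$$f_n\|y\|^2_{G_n^{-1}}\ge\frac{f_nk^{-4}}{(G_n)_{22}}\ge\tfrac32\Delta_y^2,$$
which contradicts Lemma 3 with $\gamma=1/5$.

Hence, with probability tending to one, there are more than $k^6f_n/2$ suboptimal plays, each with gap at least $k^{-3}$. Since $f_n\sim2\log n$, we conclude that $\liminf R(n)/\log n\ge k^3$. ∎
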